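# Recognizing the Outputs of UPGMA and Other Closest-Pair Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Because of ties, a closest-pair clustering algorithm may have many legal outputs. We ask how hard it is to decide whether a given hierarchy is one of them. We answer this for every convex reduction formula which depends on two distances and the cluster sizes, over any set of values with no least element. If the formula satisfies the swapping lemma of Gronau and Moran, then $O(n^2)$ operations suffice. Otherwise the problem is NP-hard, even for hierarchies produced by their descending path algorithm. No continuity or monotonicity is assumed. The problem is also NP-hard for UPGMA with rounded reductions, and NP-complete for the centroid and median algorithms on Euclidean inputs of unbounded dimension.

**Key Words:** Hierarchical clustering, UPGMA, tie breaking, dichotomy theorem, computational complexity

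## 1 Introduction

UPGMA and its relatives build a hierarchy over $n$ elements from a dissimilarity matrix $D$, which need not be a metric. Starting from singletons, they repeatedly join a *globally closest pair* (GCP) of clusters $C_i,C_j$. The distances of the new cluster are given by a *reduction formula*

$$D(C_k,C_i\cup C_j)\leftarrow F\big(D(C_k,C_i),D(C_k,C_j);\,|C_i|,|C_j|,|C_k|\big). \tag{1.1}$$

All distances belong to a set $V\subseteq\mathbb R$, and $F$ is unchanged when the roles of $i$ and $j$ are exchanged. The formula is *convex* if its value always lies between its first two arguments. Examples are UPGMA (the mean weighted by size), WPGMA (the plain mean), single linkage (the minimum) and complete linkage (the maximum).

When several pairs are closest, any of them may be joined, so the output is not unique (see [4]). Gronau and Moran [5] call an implementation *faithful* if it always returns one of the legal outputs. Their $O(n^2)$ *descending path* algorithm joins *locally closest pairs* (LCP), that is, clusters which are nearest neighbors of each other. They prove that it is faithful whenever the formula is convex and *satisfies the swapping lemma*. The latter means that two joining events on four distinct clusters lead to the same matrix in either order.

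This note asks whether faithfulness can be checked after the fact. The problem is stated in Table 1. A hierarchy is a rooted binary tree, and its internal nodes are the joining events. A *schedule* is an ordering of these events in which children precede parents. The *height* of an event is the distance between its two clusters when they are joined. A given schedule can simply be replayed, so the difficulty is to find one.

> **Recognition, for a fixed reduction formula:**
>
> **Input:** A dissimilarity matrix $D$ and a hierarchy $T$ over the same $n$ elements.
>
> **Question:** Does $T$ have a schedule in which every event joins a globally closest pair?

Table 1: The recognition problem

The swapping lemma does not affect the cost of *producing* an output, since Eppstein [3] achieves $O(n^2)$ time for every formula. We show that it determines the cost of *recognizing* one. For a convex formula (1.1) over a set $V$ with no least element, recognition takes $O(n^2)$ operations if the swapping lemma holds (Theorem 2.2), and is NP-hard if it does not (Theorem 3.6). The first half is simple, and the second is our main result. A single violation of the lemma, at one choice of sizes and distances, is enough. In particular, rounding the UPGMA formula to integers or to floating-point numbers makes recognition NP-hard.

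Three other common algorithms use non-convex formulae which also involve $D(C_i,C_j)$. Writing $D_{ij}=D(C_i,C_j)$ and $n_i=|C_i|$, their new distances are

$$\textbf{Ward:}\quad \frac{(n_i+n_k)D_{ki}+(n_j+n_k)D_{kj}-n_kD_{ij}}{n_i+n_j+n_k}, \tag{1.2}$$

$$\textbf{Centroid, median:}\quad \lambda D_{ki}+(1-\lambda)D_{kj}-\lambda(1-\lambda)D_{ij}, \tag{1.3}$$

where $\lambda=n_i/(n_i+n_j)$ for centroid and $\lambda=\frac12$ for median. We show that recognition takes $O(n^2)$ operations for Ward and is NP-complete for the other two. This settles the problem for all seven standard algorithms.

Descending paths are also known as nearest-neighbor chains, and go back to Benzécri and Juan (see [8]). Besides [5], the closest work is that of Müllner [7]. He proves these chains correct for reducible, order-independent formulae, and shows by an example that order independence cannot be dropped. Bakkelund [2] shows that finding the best-fitting output of complete linkage is NP-hard. That problem is a search among hierarchies, whereas here the whole hierarchy is given. We know of no earlier hardness result for recognition.

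Section 2 presents the quadratic test. Section 3 proves hardness for the remaining convex formulae, and Section 4 treats the centroid and median algorithms.

## 2 An $O(n^2)$ Test under the Swapping Lemma

In this section the formula may also depend on $D(C_i,C_j)$. We assume that it satisfies the swapping lemma and has **no inversions**: joining a globally closest pair at distance $m$ creates no distance below $m$. Convex formulae have no inversions. An evaluation of the formula or a comparison counts as one operation.

**Observation 2.1.** *The distance $D(A,B)$ between disjoint nodes of $T$ is the same in all schedules in which both are present at the same time. All these distances can be computed in $O(n^2)$ operations.*

*Proof.* Two admissible orderings of the same set of events differ by swaps of adjacent unrelated events, so they yield the same matrix. We may therefore perform the events inside $A$ and $B$ first, after which their distance does not change. If $A$ has children $A_1,A_2$, we may perform $A$ last among these events. Thus $D(A,B)$ is obtained from $D(A_1,B)$, $D(A_2,B)$ and $D(A_1,A_2)$ by one evaluation. □

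In particular, each internal node $A$ has a well-defined height $h(A)$. Put $h(A)=-\infty$ for leaves, and let $h^+(A)$ be the height of the parent of $A$.

**Theorem 2.2.** *Suppose that the formula satisfies the swapping lemma and has no inversions. Then $T$ is a GCP output if and only if:*

1. *$h(A)\le h^+(A)$ for every node $A$ other than the root;*
2. *for all disjoint nodes $A,B$, if $m=\min\{h^+(A),h^+(B)\}$ is at least $\max\{h(A),h(B)\}$, then $D(A,B)\ge m$.*

*Hence recognition takes $O(n^2)$ operations.*

*Proof.* If the conditions hold, schedule the events by non-decreasing height, children first. When an event of height $h$ is performed, any two current clusters $A,B$ satisfy $\max\{h(A),h(B)\}\le h\le m$. So $D(A,B)\ge h$, as required.

Conversely, heights do not decrease along a GCP execution, which gives condition 1. Let $A,B,m$ be as in condition 2, and stop the execution just before its first event of height $m$. All current distances are at least $m$, and $A,B$ are unions of current clusters. By condition 1, the pending events inside $A$ and $B$ have height exactly $m$. Perform only these events. By induction, each joins a globally closest pair and keeps all distances at least $m$. Hence $D(A,B)\ge m$. □

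The theorem covers UPGMA, WPGMA, single linkage and complete linkage. For the other three algorithms we recall the standard closed forms (see [7]). Give each singleton its unit vector, and put $w_{C_i\cup C_j}=\lambda w_{C_i}+(1-\lambda)w_{C_j}$. Then (1.3) yields, by induction,

$$D(A,B)=-\tfrac12\,(w_A-w_B)^{\mathsf T}D\,(w_A-w_B), \tag{2.1}$$

where the matrix on the right is the input. Ward's distance is $2|A||B|/(|A|+|B|)$ times the centroid distance. So all three formulae satisfy the swapping lemma. Formula (1.2) has no inversions, and so the theorem covers Ward's algorithm too.

## 3 Hardness without the Swapping Lemma

Throughout this section $F$ is a convex formula of the form (1.1). We know nothing else about $F$, except for one violation of the swapping lemma. Our control over distances comes from the following fact, which is immediate by induction.

**Observation 3.1.** *In any schedule, the distance between two current clusters lies between the smallest and the largest distance between their parts at any earlier moment. It is determined by those distances, the sizes of the parts, and the subsequent sequence of events inside the two clusters.*

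We reduce from an ordering problem, which is a variant of Papadimitriou's polygraph acyclicity [9]. A *switch system* is a directed graph whose vertices are partitioned into pairs, with no arc inside a pair. Each vertex $z$ has two symbols, $\mathrm{in}(z)$ and $\mathrm{out}(z)$. Given a linear order $\prec$ of the symbols, call $z$ *active* if $\mathrm{in}(z)\prec\mathrm{out}(z)$.

The order is *valid* if every pair contains an active vertex, and $\mathrm{out}(z)\prec\mathrm{in}(z')$ for every arc $(z,z')$. It is *tidy* if every pair can be named $\{z,z'\}$ so that

$$\mathrm{out}(z')\prec\mathrm{in}(z)\prec\mathrm{out}(z)\prec\mathrm{in}(z').$$

**Lemma 3.2.** *Let $\varphi$ be a CNF formula with at least two literals per clause. One can construct in linear time a switch system $H_\varphi$, whose vertices include the literals, such that:*

1. *every valid order yields a satisfying assignment whose true literals are all active;*
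2. *from a satisfying assignment one can efficiently compute a tidy valid order, which begins with $\mathrm{out}(z)$ for any prescribed false literal $z$.*

*Proof.* Take a pair $\{x,\neg x\}$ for each variable, and a pair $\{o^+,o^-\}$ for each occurrence $o$ of a literal. Connect $o^+$ in both directions to the negation of its literal. Connect the vertices $o^-$ of each clause in a directed cycle.

In a valid order no directed cycle consists of active vertices, since $\mathrm{in}(z)\prec\mathrm{in}(z')$ would hold along each of its arcs. Make one active literal of each variable true. In each clause some $o^-$ is inactive. Then $o^+$ is active, so the negation of its literal is inactive, and the literal is true.

Conversely, let $Z$ consist of the true literals, the vertices $o^+$ of true occurrences and the vertices $o^-$ of false ones. It contains one vertex of each pair and induces an acyclic graph. First list $\mathrm{out}(z)$ for all $z\notin Z$, in any order. Then list $\mathrm{in}(z),\mathrm{out}(z)$ for each $z\in Z$, in topological order. Finally list $\mathrm{in}(z)$ for all $z\notin Z$. □

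We now fix a **violation** of the swapping lemma. It consists of clusters $P_1,P_2,Q_1,Q_2$ of certain sizes, and a $2\times2$ matrix $W$ of distances $D(P_i,Q_j)$. Put $P=P_1\cup P_2$ and $Q=Q_1\cup Q_2$. Then $D(P,Q)=u$ if $P$ is formed first, and $D(P,Q)=v$ if $Q$ is formed first, where without loss of generality $u<v$. Let $s=|P|$ and $s'=|Q|$, and choose values $t_0<\dots<t_6<\min W$ in $V$.

Since $F$ is symmetric in its first two arguments only when the joined clusters have equal size, we work with *units* of the common size $2ss'$. There are three kinds: $A$-units, $B$-units and *guards*. They are built as in Table 2. Wherever several clusters are joined, we use an arbitrary binary tree, the same in all copies. Two elements of the same unit are at distance $t_i$, where $i$ is the stage of their lowest common ancestor. Elements of different units will be at distance at least $\min W$.

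| Stage | Events |
|---|---|
| 0 | Build the guards and the copies of $P_1,P_2,Q_1,Q_2$ from singletons |
| 1 or 2 | *Timed events:* join $P_1,P_2$ into $P$, or $Q_1,Q_2$ into $Q$ |
| 3 | Join $s'$ copies of $P$ into an $A$-half |
| 4 | Join $s$ copies of $Q$ into a $B$-half |
| 5 | Join two $A$-halves $A^0,A^1$ into an $A$-unit |
| 6 | Join two $B$-halves $B^0,B^1$ into a $B$-unit |

Table 2: The events inside the units

Timed events belong to stage 2 unless stated otherwise. A schedule is *staged* if it begins with stage 0, continues with all timed events in any order, and then performs stages 3, 4, 5 and 6 in turn. A *block* between two sets is a choice of the input distances between their elements. The *value* of a block between two units is their distance after stage 6 of a staged schedule.

**Lemma 3.3 (Wire Lemma).** *There are a value $\ell\in[u,v)$, and marked timed events $\alpha^\sigma$ in $A^\sigma$ and $\beta^\sigma$ in $B^\sigma$ $(\sigma=0,1)$, for which the following blocks between an $A$-unit and a $B$-unit exist.*

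1. *For any $\sigma,\tau$, a **single wire**, whose value is $\ell$ if $\alpha^\sigma\prec\beta^\tau$, and $v$ otherwise.*
2. *A **double wire**, which behaves in one of two ways, fixed in advance. Let $k$ be the number of indices $\sigma$ with $\alpha^\sigma\prec\beta^\sigma$.*
   - *Case 1: the value is $v$ when $k=0$, and $\ell$ when $k=1$.*
   - *Case 2: the value is $v$ when $k\le1$, and $\ell$ when $k=2$.*

*Proof.* Consider an $A$-half and a $B$-half. After the timed events, their copies of $P$ and $Q$ have an $s'\times s$ matrix of distances. Stage 3 reduces each column along a fixed tree, and stage 4 reduces the resulting row. So the distance between the halves is a fixed function of this matrix.

This function is $v$ on the constant matrix $v$, and $u$ on the constant matrix $u$. Lower the entries from $v$ to $u$ one at a time, and consider the first step at which the function drops below $v$, say to $p$. Mark the timed events $\alpha,\beta$ of the row and column lowered at this step. Place $W$ between the corresponding copies of $P$ and $Q$, and realize all other entries by constant blocks. We call this block between halves a *sensor*. It yields distance $p$ if $\alpha\prec\beta$, and $v$ otherwise.

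Stages 5 and 6 apply the symmetric functions

$$f=F(\cdot,\cdot\,;ss',ss',ss'),\qquad g=F(\cdot,\cdot\,;ss',ss',2ss').$$

Let $y=v$ if $f(p,v)<v$, and $y=p$ otherwise. Either way, $p':=f(p,y)<v$ and $f(v,y)=v$. Place the constant $y$ between $A^0,B^1$ and between $A^1,B^0$. Suppose that $A^\sigma,B^\sigma$ are at distance $d_\sigma\in\{p,v\}$ after stage 4. The value of the block is then

$$g\big(f(d_0,y),f(d_1,y)\big).$$

This equals $v$, $r:=g(p',v)$ or $p'$, according as zero, one or two of $d_0,d_1$ equal $p$.

The double wire uses sensors for both $d_0$ and $d_1$. A single wire uses a sensor for $d_0$ and a constant for $d_1$. If $r<v$, put $\ell=r$ and take the constant $v$, which gives Case 1. If $r=v$, put $\ell=p'$ and take the constant $p$, which gives Case 2. Exchanging halves gives the single wires for the other $\sigma,\tau$. □

A *gadget* $X$ consists of an $A$-unit $A_X$, a $B$-unit $B_X$ and two guards $G_X,G'_X$. Its three events, which belong to stage 7, join $A_X$ with $B_X$, join $G_X$ with $G'_X$, and join the two results. Between $A_X$ and $B_X$ we place a wire, the *inner wire* of $X$. The other five blocks are the constant $\ell$.

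The guards will force the value of the inner wire to be low. We also need wires between gadgets whose value is forced to be high. The difficulty is that a low value might be erased during stage 7, and the next lemma prevents this. An *interleaving* of two gadgets is an ordering of their six stage-7 events, children first.

**Lemma 3.4 (Link Lemma).** *Two gadgets $L,R$ have an interleaving $\pi$ with the following property. Single out either $(A_L,B_R)$ or $(B_L,A_R)$ in the $4\times4$ matrix of distances between their units. The other 15 entries can be chosen in $\{\ell,v\}$ so that:*

1. *if the singled-out entry is $v$, then $\pi$ yields $D(L,R)=v$;*
2. *if it is $\ell$, then every interleaving yields $D(L,R)<v$.*

*Proof.* Say that a matrix over $\{\ell,v\}$ *passes* if some interleaving yields $v$. If it does not pass, all interleavings yield less than $v$, by convexity. The constant matrix $v$ passes and the constant matrix $\ell$ does not. So some matrix passes, with some interleaving $\pi$, but stops passing when one entry is lowered.

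The four units of a gadget have equal size, and are the leaves of a complete binary tree. Apply an automorphism of this tree to the rows (or columns) and to the interleaving. This leaves the result unchanged, so we may assume that the entry is $(A_L,B_R)$. Exchanging $A_L$ with $B_L$ and $A_R$ with $B_R$ fixes all six events. It therefore gives the matrix for $(B_L,A_R)$ with the same $\pi$. □

A *network* is a set of gadgets, each labeled left or right. A left gadget and a right gadget may be connected by at most one *link*. This means that their blocks are chosen as in Lemma 3.4, with a wire in the singled-out position. This wire is either single or a double wire of Case 2, so its value is always $\ell$ or $v$. The link goes *from $X$ to $Y$* if its wire lies between $B_X$ and $A_Y$.

Unlinked gadgets are at constant distance $v$. We add one element $\omega$ at distance $v$ from all others. In stage 8, $\omega$ absorbs the gadgets one after another in a fixed order. This defines $D$ and $T$.

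**Lemma 3.5.** *For the matrix $D$ and hierarchy $T$ of a network:*

1. *Every GCP execution with output $T$ is staged and performs stage 1 before stage 2. It gives every inner wire a value at most $\ell$, and every link wire the value $v$.*
2. *Suppose that an order of the timed events gives every inner wire the value $\ell$ and every link wire the value $v$. Then it extends to an LCP execution with output $T$. If stage 1 precedes stage 2, this is a GCP execution.*

*Proof.* We use Observation 3.1 throughout. Events of stage $i\le6$ have height $t_i$ in every schedule, and later events have height greater than $t_6$.

(1) Let $i\le 6$. While some event of stage at most $i$ is pending, one such event has both children present, so some current distance is at most $t_i$. Hence stages $0,\dots,6$ are performed first, in this order.

When $A_X$ joins $B_X$, it is at distance $\ell$ from the current cluster containing $G_X$. So the inner wire has value at most $\ell$.

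After stage 6, every incomplete gadget contains two current clusters at distance $\ell<v$. The first event of stage 8 has height $v$. Just before it, therefore, all gadgets are complete and at mutual distance at least $v$. By Lemma 3.4, no link wire has value $\ell$.

(2) Perform stage 0, the timed events in the given order, and stages 3 to 6. During stage $i\in\{0,3,4,5,6\}$, elements of different current clusters are at distance at least $t_i$. So each event of these stages joins a globally closest pair. The two clusters of a timed event are at distance at least $t_3$ from all other clusters. They are thus locally closest, and globally closest if stage 1 precedes stage 2.

Now all distances are $\ell$ or $v$, and those within a gadget are $\ell$. Perform stage 7 in six rounds according to $\pi$. Each round performs the corresponding event in all left gadgets or in all right gadgets. These events have height $\ell$, and no distance drops below $\ell$. By Lemma 3.4, all distances are then equal to $v$, so stage 8 is legal as well. □

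We can now prove the main result.

**Theorem 3.6.** *Let $F$ be a convex formula of the form (1.1) which violates the swapping lemma. Assume that $V$ has seven values below the four distances of some violation, as it does whenever $V$ has no least element. Then recognition is NP-hard. This holds even if the off-diagonal entries of $D$ come from a fixed set of at most 15 values, and $T$ is given with a run of the descending path algorithm which outputs it.*

*Proof.* Let $\psi$ be a 3-CNF formula. Obtain $\varphi$ by adding one new variable $x^*$, as a positive literal, to every clause. We turn $H_\varphi$ into a network. Each pair $\{z^0,z^1\}$ is represented according to the case of Lemma 3.3.

**Case 1:** Use one gadget $X$ with a double inner wire. Put $\mathrm{in}(z^\sigma)=\alpha_X^\sigma$ and $\mathrm{out}(z^\sigma)=\beta_X^\sigma$.

**Case 2:** Use two gadgets $X,Y$ with double inner wires, and a link from $X$ to $Y$ with a double wire. Put $\mathrm{in}(z^\sigma)=\alpha_X^\sigma$ and $\mathrm{out}(z^\sigma)=\beta_Y^\sigma$.

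Label each $X$ left and each $Y$ right. An arc $(z,z')$ is represented by new gadgets $R_1,\dots,R_j$. Their inner wires and links are single wires, which compare the consecutive terms of

$$\mathrm{out}(z)\prec\alpha^0_{R_1}\prec\beta^0_{R_1}\prec\dots\prec\alpha^0_{R_j}\prec\beta^0_{R_j}\prec\mathrm{in}(z'). \tag{3.1}$$

We choose $j\in\{2,3\}$ so that left and right can alternate along this chain. Thus (3.1) holds exactly when these inner wires have value $\ell$ and these link wires have value $v$.

Finally, move the event $\mathrm{out}(x^*)$ to stage 1. In Case 2 this event is some $\beta_Y^\sigma$, and we move $\alpha_Y^\sigma$ to stage 1 as well.

Units and wires are fixed finite objects, so the construction takes polynomial time and never evaluates $F$. It uses only $t_0,\dots,t_6$, the entries of $W$, and $u,v,p,\ell$.

*Suppose that $T$ is a GCP output.* By Lemma 3.5(1), (3.1) holds for every arc. In Case 1, the inner wire of each pair gives $\alpha_X^\sigma\prec\beta_X^\sigma$ for some $\sigma$. In Case 2, the link gives $\beta_X^\sigma\prec\alpha_Y^\sigma$ for some $\sigma$, and the inner wires extend this to

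$$\alpha_X^\sigma\prec\beta_X^\sigma\prec\alpha_Y^\sigma\prec\beta_Y^\sigma .$$

Hence the symbols are in a valid order. The vertex $x^*$ is inactive, because stage 1 precedes stage 2. By Lemma 3.2, $\varphi$ has a satisfying assignment with $x^*$ false, so $\psi$ is satisfiable.

*Conversely, take any satisfying assignment of $\varphi$,* and the tidy valid order given by Lemma 3.2. In Case 2, insert $\beta_X^\sigma$ just after $\alpha_X^\sigma$, and $\alpha_Y^\sigma$ just before $\beta_Y^\sigma$. In both cases, insert the intermediate events of each chain (3.1) just before its last term, and append all remaining timed events.

Each pair has exactly one active vertex, so all inner wires have value $\ell$ and all link wires have value $v$. Lemma 3.5(2) gives an LCP execution with output $T$. If $\psi$ is satisfiable, we may take $x^*$ false and begin the tidy order with $\mathrm{out}(x^*)$. Then stage 1 precedes stage 2, and $T$ is a GCP output.

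Whether or not $\psi$ is satisfiable, setting $x^*$ true satisfies $\varphi$. So the reduction can always supply an LCP execution with output $T$. The descending path algorithm of [5] can follow any LCP execution. Its path may start at one cluster of the next pair and be extended by the other. The path is then complete, and joining the pair empties it. □

The heights in the executions of Lemma 3.5(2) are known in advance. Hence the theorem also holds when $T$ is given with the heights of all its nodes. It applies to two familiar families of formulae, the first of which belongs to the scheme of Lance and Williams [6].

**Corollary 3.7.**

1. *For rational $\theta\in(0,1)$ with $\theta\ne\frac12$, recognition is NP-complete for the formula $(1-\theta)\min+\theta\max$ over the positive rationals.*
2. *Suppose that $V$ contains eleven consecutive, equally spaced values, as do the integers and the standard floating-point formats. Round the result of the UPGMA or WPGMA formula, whenever it is not in $V$, to an adjacent value of $V$, by any rule depending only on that result. Then recognition is NP-hard.*

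*Proof.* All these formulae are convex. Let $f$ be the formula for joining clusters of equal size. For four singletons, the swapping lemma is Aczél's bisymmetry equation [1]:

$$f(f(a,b),f(c,d))=f(f(a,c),f(b,d)).$$

(1) For $(a,b,c,d)=(1,3,2,2)$, the right side is $1+2\theta$. The left side lies strictly between $1+2\theta$ and $2$. For membership in NP, note that a schedule can be replayed with numbers of polynomial length.

(2) Rename the largest four of the eleven values $1,2,3,4$, and suppose that the equation holds on them. We have $f(1,3)=2$, $f(1,2)\in\{1,2\}$ and $f(2,3)\in\{2,3\}$. The substitution $(1,2,3,2)$ gives $f(f(1,2),f(2,3))=2$. So $(f(1,2),f(2,3))$ is $(2,2)$ or $(1,3)$. The substitution $(1,2,3,3)$ gives $f(f(1,2),3)=f(2,f(2,3))$, which excludes $(1,3)$. Thus $f(1,2)=f(2,3)=2$. The same argument on $2,3,4$ gives $f(2,3)=3$, a contradiction. □

## 4 Hardness of the Centroid and Median Algorithms

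The formulae (1.3) satisfy the swapping lemma but have inversions. Suppose that $D$ consists of squared Euclidean distances. By (2.1), $D(A,B)$ is then the squared distance between the *centers* of $A$ and $B$, which are the averages of the points under $w_A$ and $w_B$.

We use *triples* of points $X=\{a_X,b_X,c_X\}$, each with two events. The event $s_X$ joins $a_X$ and $b_X$ into a cluster with center $m_X$. The event $e_X$ adds $c_X$ and gives a cluster with center $g_X$. We identify clusters with their centers.

**Lemma 4.1.** *Suppose that some pairs of the forms $\{m_X,m_Y\}$ and $\{a_X,g_Y\}$, with $X\ne Y$, are declared forbidden. One can compute in polynomial time a rational matrix of squared Euclidean distances such that:*

1. *in each triple, $D(a,b)=D(m,c)=2$ and $D(a,c)=D(b,c)=\frac52$;*
2. *two clusters from different triples are at distance less than 2 if they form a forbidden pair, and greater than 2 otherwise.*

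*Proof.* Let $\kappa=3$ for centroid and $\kappa=2$ for median. We prescribe the Gram matrix of the $n$ vectors $a_X,m_X,g_X$. All are unit vectors, and within a triple

$$\langle a,m\rangle=\tfrac34,\qquad \langle m,g\rangle=1-\kappa^{-2},\qquad \langle a,g\rangle=\tfrac34-\kappa^{-2}.$$

This $3\times3$ block is positive definite, since its leading minors are $1$, $\frac7{16}$, and $\frac{59}{648}$ or $\frac3{16}$. Between different triples, the inner product is $\varepsilon$ for forbidden pairs and $-\varepsilon$ for all other pairs. These entries form a matrix of norm at most $n\varepsilon$. So the whole matrix is positive definite for $\varepsilon=\delta/n$, where $\delta<\frac1{50}$ is a small positive rational constant.

Put $b=2m-a$ and $c=m+\kappa(g-m)$, so that $m$ and $g$ are the required centers. The vectors $a-m$ and $c-m$ are orthogonal, with squared lengths $\frac12$ and $2$. This gives (1).

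Two of the unit vectors from different triples are at squared distance $2-2\varepsilon$ if forbidden, and $2+2\varepsilon$ otherwise. Further, $\|b\|^2=2$ and $\|c\|^2=3-2/\kappa\ge2$. Each center is a combination of its own $a,m,g$ whose coefficients have absolute sum at most 5. Hence a pair from different triples which involves some $b$ or $c$ is at squared distance at least $3-50\varepsilon>2$. □

**Theorem 4.2.** *Recognition is NP-complete for the centroid and median algorithms, even for rational matrices of squared Euclidean distances (in unbounded dimension).*

*Proof.* Membership in NP follows from (2.1). Given a 3-CNF formula $\varphi$, represent each pair $\{z^0,z^1\}$ of $H_\varphi$ by two triples $X^0,X^1$. Put

$$\mathrm{in}(z^\sigma)=e_{X^\sigma},\qquad \mathrm{out}(z^\sigma)=s_{X^{1-\sigma}},$$

and forbid $\{m_{X^0},m_{X^1}\}$. For each arc $(z,z')$, with $\mathrm{out}(z)=s_X$ and $\mathrm{in}(z')=e_Y$, forbid $\{a_X,g_Y\}$. Take $D$ from Lemma 4.1. Let $T$ consist of all events $s_X,e_X$, together with the events of one GCP execution started from the completed triples.

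Consider a GCP execution with output $T$. Its first event above the triples joins two completed triples, and so has height greater than 2. An incomplete triple always contains a pair at distance 2. Hence all events $s_X,e_X$ come first, and each has height 2. No forbidden pair can be present before any of them. This gives $s_X\prec e_Y$ for every forbidden $\{a_X,g_Y\}$. It also gives $e_{X^0}\prec s_{X^1}$ or $e_{X^1}\prec s_{X^0}$ for every pair. The order is therefore valid, and $\varphi$ is satisfiable.

Conversely, if $\varphi$ is satisfiable, perform the events $s_X,e_X$ in a tidy valid order. Tidiness ensures that $s_X\prec e_X$, and that $m_{X^0},m_{X^1}$ are never present together. Validity excludes the other forbidden pairs. By Lemma 4.1, every event joins a globally closest pair. By (2.1), the resulting matrix is the one from which the rest of $T$ was computed. So $T$ is a GCP output. □

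Theorems 3.6 and 4.2 show that, unless P = NP, neither of the two hypotheses in [5] suffices alone for efficient recognition. Convexity without the swapping lemma, and the swapping lemma without convexity, both admit algorithms whose outputs take quadratic time to produce and are NP-hard to recognize.
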